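\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\nT}[1]{\|#1\|_T}

\title{A Short Proof of the Level-Independent Convergence Rate\\ in Decentralized Multi-Level Compositional Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao (2024) introduced a momentum algorithm and a variance-reduced algorithm for decentralized multi-level compositional optimization, with complexities $O((1-\lambda)^{-2}\epsilon^{-4})$ and $O((1-\lambda)^{-2}\epsilon^{-3})$ for any number of levels $K$, where $1-\lambda$ is the spectral gap. Each of the two proofs balances a potential function with $K+3$ weights. We derive both convergence theorems from five short lemmas and no potential function. The argument covers all the original step sizes, and it also removes the spectral gap from the leading term of each complexity. The first theorem is proved under its original assumptions. The second needs two conditions on the samples that its original proof uses without stating, and we show that it is false without either one.
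\end{abstract}

\section{Introduction}

Several learning tasks, including multi-step meta-learning \citep{finn2017}, minimize a nested composition of expectations. When the data are held by $N$ devices that communicate only with their neighbors, the problem takes the form
\begin{equation}\label{loss}
\min_{x\in\mathbb{R}^d}F(x)=\frac1N\sum_{n=1}^NF_n(x),\qquad F_n=f_n^{(K)}\circ\cdots\circ f_n^{(1)} .
\end{equation}
Here $f_n^{(k)}=\E[f_n^{(k)}(\cdot\,;\xi_n^{(k)})]$ maps $\mathbb{R}^{d_{k-1}}$ to $\mathbb{R}^{d_k}$, with $d_0=d$ and $d_K=1$, and $F_*=\inf F$ is finite.

The inner function values have to be estimated, and an error at one level is passed to every level above it. A convergence rate is called \emph{level-independent} if $K$ enters its constant but not its exponent. \citet{gao2024} obtained the first such rates for Eq.~\eqref{loss}, using two algorithms named DSMCGDM and DSMCVRG.

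That analysis is long. For each algorithm it states twelve lemmas, combines one-step inequalities into a potential function with $K+3$ weights, and solves a coupled system of inequalities for the weights and step sizes. We show that this system can be avoided. Our contributions are as follows. 1) We give one short, self-contained argument for both algorithms. It applies to the whole original range of hyperparameters and keeps the constant in the leading term. 2) The same argument permits larger steps, which gives the complexities $O(\epsilon^{-4}+(1-\lambda)^{-2}\epsilon^{-3})$ and $O(\epsilon^{-3}+(1-\lambda)^{-2}\epsilon^{-5/2})$. 3) We clarify what is required of the samples. DSMCGDM may use one sample for both a function value and its Jacobian, as originally written. The rate of DSMCVRG can fail in that case, and it can also fail without mean-square smoothness.

\section{Related Work}

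\subsection{Stochastic Two-Level Compositional Optimization}
\citet{wang2017} estimated the inner function by a moving average. \citet{ghadimi2020} and \citet{chen2021} reached the complexity $O(\epsilon^{-4})$, the latter with a correction similar to the STORM estimator of \citet{cutkosky2019}. \citet{yuan2020} obtained $O(\epsilon^{-3})$ from an error estimate for STORM applied to a general vector-valued map. Our Lemma~\ref{lem:storm} starts from the same standard error recursion.

\subsection{Stochastic Multi-Level Compositional Optimization}
In the rate of \citet{yang2019}, the exponent grows with $K$. Level-independent rates on one machine were later studied by \citet{balasubramanian2022}, \citet{chen2021}, \citet{zhang2021} and \citet{jiang2022,jiang2024}. Our treatment of the levels is closest to that of \citet[Lemmas 4.1 and 4.2]{jiang2026}. For a different single-machine algorithm, they bound the time-averaged errors and increments level by level in terms of the increments of $x$. Lemma~\ref{lem:levels} is an estimate of this kind.

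\subsection{Decentralized Compositional Optimization}
\citet{gaohuang2021} considered two levels over a network, and \citet{gao2024} considered any number. We know of no other proof of the two theorems in the latter paper. Our handling of the network follows single-level work. The small-gain analysis of \citet{nedic2017} uses norms of whole sequences to pass from gradient increments to the tracking error, and then to the consensus error. \citet{xin2021} analyze gradient tracking with STORM by summing the errors over time and absorbing them in the descent inequality. They also obtain a leading term that is independent of the network. Lemma~\ref{lem:track} combines these two ideas. What we add is the reduction of both multi-level algorithms to the two hypotheses of that lemma, with constants small enough to recover the results of \citet{gao2024}.

\section{Decentralized Stochastic Multi-Level Compositional Optimization}

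We recall the algorithms of \citet{gao2024}. The devices communicate through a matrix $W\in\mathbb{R}^{N\times N}$.

\begin{assumption}\label{as:graph}
$W$ is symmetric and doubly stochastic, and $\lambda=\|W-\frac1N\mathbf{1}\mathbf{1}^\top\|<1$.
\end{assumption}

Vectors carry the Euclidean norm and matrices the spectral norm, and $\nabla f$ is the transposed Jacobian. At iteration $t$ and level $k$, device $n$ uses a sample $\xi_{n,t}^{(k)}$ for function values and a sample $\zeta_{n,t}^{(k)}$ for Jacobians. Both have the law of $\xi_n^{(k)}$ and give unbiased estimates. The pairs $(\xi_{n,t}^{(k)},\zeta_{n,t}^{(k)})$ are independent over $(n,t,k)$. Unless stated otherwise, the two members of a pair may be dependent. In the original pseudocode they are equal.

Both algorithms have hyperparameters $\alpha,\beta,\mu,\eta>0$, which determine two weights $a$ and $b$ given below. They start from $x_{n,0}=x_0$, set $u_{n,t}^{(0)}=x_{n,t}$, and estimate the levels $1\le k<K$ by
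\begin{equation}\label{eq:u}
u_{n,t}^{(k)}=(1-b)\big(u_{n,t-1}^{(k)}-f_n^{(k)}(u_{n,t-1}^{(k-1)};\xi_{n,t}^{(k)})\big)+f_n^{(k)}(u_{n,t}^{(k-1)};\xi_{n,t}^{(k)}).
\end{equation}
Write $u_{n,t}=(u_{n,t}^{(0)},\dots,u_{n,t}^{(K-1)})$. The stochastic gradient is $g_{n,t}=g_n(u_{n,t};\zeta_{n,t})$, where
\[
g_n(w;\zeta)=\nabla f_n^{(1)}(w^{(0)};\zeta^{(1)})\cdots\nabla f_n^{(K)}(w^{(K-1)};\zeta^{(K)}).
\]
From it each device forms an estimator $m_{n,t}$ and takes a gradient-tracking step:
\begin{equation}\label{eq:track}
y_{n,t}=\sum_{n'}W_{nn'}y_{n',t-1}+m_{n,t}-m_{n,t-1},\qquad
x_{n,t+1}=(1-\eta)x_{n,t}+\eta\sum_{n'}W_{nn'}x_{n',t}-\alpha\eta\,y_{n,t}.
\end{equation}
The initial values are $u_{n,0}^{(k)}=f_n^{(k)}(u_{n,0}^{(k-1)};\xi_{n,0}^{(k)})$ and $y_{n,0}=m_{n,0}=g_{n,0}$. At $t=0$, every sampled value and Jacobian is an average over $S$ independent draws.

\subsection{The Momentum Algorithm}
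DSMCGDM takes $a=\mu\eta$, $b=\beta\eta$, $S=1$, and
\begin{equation}\label{eq:mom}
m_{n,t}=(1-a)m_{n,t-1}+a\,g_{n,t}.
\end{equation}

\subsection{The Variance-Reduced Algorithm}
DSMCVRG takes $a=\mu\eta^2$, $b=\beta\eta^2$, any $S\ge1$, and
\begin{equation}\label{eq:vr}
m_{n,t}=(1-a)\big(m_{n,t-1}-g_n(u_{n,t-1};\zeta_{n,t})\big)+g_n(u_{n,t};\zeta_{n,t}).
\end{equation}

\section{Convergence Analysis}

The next three assumptions are among those of \citet{gao2024}. They hold for every $n$, $k$ and $y$.

\begin{assumption}\label{as:smooth}
$\nabla f_n^{(k)}$ is $L_k$-Lipschitz and $\nabla F_n$ is $L_F$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:grad}
$\E\|\nabla f_n^{(k)}(y;\xi)\|^2\le C_k^2$, and hence $\|\nabla f_n^{(k)}(y)\|\le C_k$.
\end{assumption}
\begin{assumption}\label{as:var}
$\E\|\nabla f_n^{(k)}(y;\xi)-\nabla f_n^{(k)}(y)\|^2\le\sigma_k^2$ and $\E\|f_n^{(k)}(y;\xi)-f_n^{(k)}(y)\|^2\le\delta_k^2$.
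\end{assumption}

Let $G=\prod_{k=1}^KC_k$ and $P_k=\prod_{j=1}^k(\sqrt2\,C_j)$, with $P_0=1$. As in \citet{gao2024}, let $\sqrt{D_k}=GL_{k+1}/C_{k+1}$ and $\sqrt{A_k}=\sum_{j=k}^{K-1}\sqrt{D_j}\prod_{i=k+1}^jC_i$. We collect the levels into four constants:
\[
A=\sum_{k=1}^{K-1}\sqrt{A_k}P_k,\qquad D=\sum_{k=0}^{K-1}\sqrt{D_k}P_k,\qquad
\delta=2\sum_{k=1}^{K-1}\frac{\delta_k}{P_k},\qquad \sigma=G\sum_{k=1}^K\frac{\sigma_k}{C_k}.
\]
Each theorem specifies one more constant $\Lambda$ and requires
\begin{equation}\label{eq:cond}
\eta,a,b\le1,\qquad \alpha\le\alpha_0:=\frac{3}{4(2\Lambda+L_F)},\qquad
\alpha\eta\le\min\Big\{\frac{(1-\lambda)^2}{12D},\frac1{2L_F}\Big\}.
\end{equation}
The network contributes an error of order $\rho^2\Gamma$, where
\[
\rho=\frac{\alpha}{\alpha_0(1-\lambda)^2},\qquad
\Gamma=D^2\delta^2b^2+\sigma^2a^2+\frac{D^2\delta^2+\sigma^2+G^2}{T}.
\]
A bar denotes the average over devices. In the two theorems, $O(\cdot)$ hides only absolute constants.

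\begin{theorem}\label{thm1}
Suppose that Assumptions~\ref{as:graph}--\ref{as:var} hold, and that Eq.~\eqref{eq:cond} holds with $\Lambda=L_F/\mu+2A/\sqrt\beta$. Then DSMCGDM satisfies
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar x_t)\|^2\le\frac{2(F(x_0)-F_*)}{\alpha\eta T}
+O\Big(A^2\delta^2\Big(\beta\eta+\frac1{\beta\eta T}\Big)+\sigma^2\mu\eta+\frac{G^2}{\mu\eta T}+\rho^2\Gamma\Big).
\]
\end{theorem}

An algorithm is said to reach an $\epsilon$-stationary point when the left side is at most $\epsilon^2$. In the corollaries, $\mu$ and $\beta$ are fixed and $0<\epsilon\le1$.

\begin{corollary}\label{cor1}
Under Assumptions~\ref{as:graph}--\ref{as:var}, DSMCGDM with $\alpha=\alpha_0\min\{1,(1-\lambda)^2/\epsilon\}$ and a suitable $\eta=\Theta(\epsilon^2)$ reaches an $\epsilon$-stationary point in $T=O(\epsilon^{-4}+(1-\lambda)^{-2}\epsilon^{-3})$ iterations.
\end{corollary}

For DSMCVRG we make two conditions on the samples explicit.

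\begin{assumption}\label{as:vr}
(a) $\xi_{n,t}^{(k)}$ and $\zeta_{n,t}^{(k)}$ are independent.
(b) $\E\|\nabla f_n^{(k)}(y;\xi)-\nabla f_n^{(k)}(y';\xi)\|^2\le L_k^2\|y-y'\|^2$ for all $y,y'$.
\end{assumption}

\begin{theorem}\label{thm2}
Suppose that Assumptions~\ref{as:graph}--\ref{as:vr} hold, and that Eq.~\eqref{eq:cond} holds with $\Lambda=\sqrt2D/\sqrt{\mu N}+A/\sqrt\beta$. Then DSMCVRG satisfies
\begin{align*}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar x_t)\|^2&\le\frac{2(F(x_0)-F_*)}{\alpha\eta T}\\
&\quad+O\Big(\Lambda^2\delta^2\Big(\beta^2\eta^2+\frac1{\eta^2ST}\Big)+\frac{\sigma^2}{N}\Big(\mu\eta^2+\frac1{\mu\eta^2ST}\Big)+\rho^2\Gamma\Big).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor2}
Under Assumptions~\ref{as:graph}--\ref{as:vr}, DSMCVRG with $\alpha=\alpha_0\min\{1,(1-\lambda)^2/\sqrt\epsilon\}$, $S=\lceil1/\epsilon\rceil$ and a suitable $\eta=\Theta(\epsilon)$ reaches an $\epsilon$-stationary point in $T=O(\epsilon^{-3}+(1-\lambda)^{-2}\epsilon^{-5/2})$ iterations.
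\end{corollary}

The next two propositions relate these statements to the original ones. The convergence proofs do not use them.

\begin{proposition}\label{prop:compare}
The hyperparameter conditions in Theorems 1 and 2 of \citet{gao2024} imply Eq.~\eqref{eq:cond} and $\rho\le1$. Under those conditions, the bounds in Theorems~\ref{thm1} and~\ref{thm2} imply the respective bounds stated there.
\end{proposition}

\begin{remark}
\citet{gao2024} writes a single sample in place of the pair in Assumption~\ref{as:vr}(a), and states (b) without the squares. However, Lemma 22 of that paper treats $g_{n,t}$ as unbiased for the product of the mean Jacobians at $u_{n,t}$, which is what (a) provides. Its Lemma 13 uses (b) with the squares. Neither condition can be dropped.
\end{remark}

\begin{proposition}\label{prop:counter}
The bound in Theorem 2 of \citet{gao2024} can fail under Assumptions~\ref{as:graph}--\ref{as:var} and \ref{as:vr}(b) when $\zeta=\xi$. It can also fail under Assumptions~\ref{as:graph}--\ref{as:var} and \ref{as:vr}(a) when (b) holds only without the squares.
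\end{proposition}

\textbf{Discussions.} We measure each sequence by its root mean square $\nT{\cdot}$ over iterations, devices and samples. In this norm, the error and the increments of level $k$ are bounded by the increments of level $k-1$ plus noise. The levels can therefore be eliminated in order, which leaves only the increments $\Delta x$ of the iterates. For both algorithms this gives
\begin{equation}\label{eq:two}
\nT{\bar m-\bar h^\circ}\le\frac{\Lambda}{\eta}\nT{\Delta x}+\nu_1,\qquad
\nT{\Delta m}\le\sqrt2D\nT{\Delta x}+\nu_2,
\end{equation}
where $h^\circ_{n,t}=\nabla F_n(x_{n,t})$ and $\nu_1,\nu_2$ are noise terms. Separately, we bound the stationarity measure of gradient tracking for \emph{any} estimator that obeys Eq.~\eqref{eq:two}. The levels and the network interact only through these two inequalities, so no weights have to be chosen.

\section{Conclusion}
We gave a short common proof of the level-independent rates of DSMCGDM and DSMCVRG. It analyzes the estimators and the communication separately, allows larger step sizes, and makes explicit the sampling conditions that variance reduction needs.

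\appendix
\section{Appendix}

\subsection{Terminologies}

For an array $z=(z_{n,t})$ of random vectors, define the norm
\[
\nT{z}=\Big(\frac1{NT}\sum_{n=1}^N\sum_{t=0}^{T-1}\E\|z_{n,t}\|^2\Big)^{1/2}.
\]
We usually omit the index $n$. The array $\bar z$ has the entry $\bar z_t$ on every device, and $\hat z=z-\bar z$. The norm does not increase when $z$ is replaced by $\bar z$, by $\hat z$, or by its delay $(z_{t-1})$ with $z_{-1}=0$. We put $\Delta z_0=0$ and $\Delta z_t=z_t-z_{t-1}$ for $t\ge1$, and abbreviate
\[
\tau_c=c+\frac1{\sqrt{ST}},\qquad U=\nT{\Delta x}+\delta\tau_b .
\]
Let $h(w)=\nabla f^{(1)}(w^{(0)})\cdots\nabla f^{(K)}(w^{(K-1)})$ and $h_t=h(u_t)$. Let $u_t^\circ$ be the tuple of exact inner values $f^{(k)}\circ\cdots\circ f^{(1)}(x_t)$ for $0\le k<K$. Then $h_t^\circ=h(u_t^\circ)$ is the exact local gradient.

Let $\cF_t$ be generated by the samples of all iterations before $t$, and write $\E_t=\E[\,\cdot\mid\cF_t]$. The variables $x_t$, $u_t^\circ$ and $h_t^\circ$ are $\cF_t$-measurable. The point $u_t^{(k-1)}$ is determined by $\cF_t$ and the samples below level $k$. Integrating out the levels $k,k-1,\dots,1$ in turn therefore gives, for $v_t^{(k)}=\nabla f^{(k)}(u_t^{(k-1)};\zeta_t^{(k)})$,
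\begin{equation}\label{eq:moment}
\E_t\big[\|v_t^{(1)}\|^2\cdots\|v_t^{(k)}\|^2\big]\le C_1^2\cdots C_k^2 .
\end{equation}
In particular $\E\|g_t\|^2\le G^2$. Integrating Assumption~\ref{as:grad} along a segment shows that $f^{(k)}$ is $C_k$-Lipschitz and that
\begin{equation}\label{eq:lip}
\E\|f^{(k)}(y;\xi)-f^{(k)}(y';\xi)\|^2\le C_k^2\|y-y'\|^2 .
\end{equation}
By induction all iterates are square-integrable, so every norm below is finite.

\subsection{Proof of Theorem~\ref{thm1}}

The five lemmas of this subsection serve both algorithms. Assumptions~\ref{as:graph}--\ref{as:var} and Eq.~\eqref{eq:cond} are in force.

\begin{lemma}\label{lem:filter}
Let $z_{-1}=0$ and $z_t=Qz_{t-1}+p_t+q_t$ for $t\ge0$, where the fixed matrix $Q$ acts on the device index and $\|Q\|\le1-c$ with $0<c\le1$. Suppose that each $q_t$ is $\cF_{t+1}$-measurable and that $\E_tq_t=0$ for $t\ge1$. Then
\[
\nT z\le\nT p/c+\nT q/\sqrt c .
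\]
\end{lemma}
\begin{proof}
By linearity we may treat $p$ and $q$ separately. If $q=0$, then $\nT z\le(1-c)\nT z+\nT p$. If $p=0$, then $q_t$ is orthogonal in $L^2$ to $Qz_{t-1}$, so $\nT z^2\le(1-c)\nT z^2+\nT q^2$.
\end{proof}

\begin{lemma}\label{lem:storm}
On each device, let $\phi(w;\xi)$ have mean $\phi(w)$ and variance at most $\varsigma^2$ for every $w$. Let $w_t$, $z_t$ and the sample $\xi_t$ be determined by $\cF_t$ and that device's draws at iteration $t$, with $\xi_t$ independent of $(\cF_t,w_t)$. Suppose that $0<c\le1$ and
\[
z_t=(1-c)\big(z_{t-1}-\phi(w_{t-1};\xi_t)\big)+\phi(w_t;\xi_t)\qquad(t\ge1).
\]
Put $e_t=z_t-\phi(w_t)$, and suppose that $\E e_0=0$ and $\E\|e_0\|^2\le\varsigma^2/S$. Put $\ell_0=0$ and $\ell_t=\phi(w_t;\xi_t)-\phi(w_{t-1};\xi_t)$ for $t\ge1$. Then
\[
\max\big\{\sqrt c\,\nT e,\ \sqrt{cN}\,\nT{\bar e},\ \nT{\Delta z}\big\}\le\sqrt2\,\nT\ell+2\varsigma\tau_c .
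\]
\end{lemma}
\begin{proof}
Write $\tilde\phi_t(w)=\phi(w;\xi_t)-\phi(w)$. Then $e_t=(1-c)e_{t-1}+q_t$, where $q_0=e_0$ and
\[
q_t=(1-c)\big(\tilde\phi_t(w_t)-\tilde\phi_t(w_{t-1})\big)+c\,\tilde\phi_t(w_t)\qquad(t\ge1).
\]
The difference in parentheses is $\ell_t$ minus its mean given $(\cF_t,w_t)$, so $\nT q\le(1-c)\nT\ell+\varsigma\tau_c$. Given $\cF_t$, the $q_{n,t}$ are centered and independent across devices, so $\nT{\bar q}=\nT q/\sqrt N$. By Lemma~\ref{lem:filter}, both $\sqrt c\,\nT e$ and $\sqrt{cN}\,\nT{\bar e}$ are at most $\nT q$. Finally, $\Delta z_t=\ell_t+c\,\tilde\phi_t(w_{t-1})-c\,e_{t-1}$ for $t\ge1$, and hence
\[
\nT{\Delta z}\le\nT\ell+c\varsigma+\sqrt c\,\nT q\le\big(1+\sqrt c\,(1-c)\big)\nT\ell+2\varsigma\tau_c .
\]
It remains to note that $\sqrt c\,(1-c)\le2/\sqrt{27}<\sqrt2-1$.
\end{proof}

\begin{lemma}\label{lem:levels}
Let $e_t^{(k)}=u_t^{(k)}-f^{(k)}(u_t^{(k-1)})$. For $1\le k<K$, both $\nT{\Delta u^{(k)}}$ and $\sqrt b\,\nT{e^{(k)}}$ are at most $P_kU$.
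\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:storm} to Eq.~\eqref{eq:u} and use Eq.~\eqref{eq:lip}. Both quantities are at most $\sqrt2C_k\nT{\Delta u^{(k-1)}}+2\delta_k\tau_b$. Divide by $P_k=\sqrt2C_kP_{k-1}$ and induct on $k$, starting from $u^{(0)}=x$.
\end{proof}

\begin{lemma}\label{lem:prod}
(i) If $w$ is deterministic or $w=u_t$, then $\E\|g(w;\zeta_t)-h(w)\|^2\le\sigma^2$.
(ii) $\nT{\Delta h}\le DU$.
(iii) The arrays $(h_t-h_t^\circ)$ and $(\E_tg_t-h_t^\circ)$ both have norm at most $AU/\sqrt b$.
\end{lemma}
\begin{proof}
All parts follow from the identity
\begin{equation}\label{eq:tel}
X_1\cdots X_K-Y_1\cdots Y_K=\sum_{k=1}^KX_1\cdots X_{k-1}(X_k-Y_k)Y_{k+1}\cdots Y_K .
\end{equation}

(i) Let $X_k$ and $Y_k$ be the sampled and mean Jacobians at $w$. In the $k$-th summand, use $\|Y_j\|\le C_j$ for $j>k$ and integrate out the levels $k,\dots,1$. Its $L^2$ norm is at most $G\sigma_k/C_k$.

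(ii) With mean Jacobians in both products, Eq.~\eqref{eq:tel} gives
\begin{equation}\label{eq:hlip}
\|h(w)-h(\tilde w)\|\le\sum_{k=0}^{K-1}\sqrt{D_k}\,\|w^{(k)}-\tilde w^{(k)}\| .
\end{equation}
Take $w=u_t$ and $\tilde w=u_{t-1}$, and apply Lemma~\ref{lem:levels}.

(iii) Let $\theta=u-u^\circ$. Then $\theta^{(0)}=0$ and $\nT{\theta^{(k)}}\le\nT{e^{(k)}}+C_k\nT{\theta^{(k-1)}}$. Unrolling this and using Lemma~\ref{lem:levels},
\begin{equation}\label{eq:theta}
\sum_{k=0}^{K-1}\sqrt{D_k}\,\nT{\theta^{(k)}}\le\sum_{k=1}^{K-1}\sqrt{A_k}\,\nT{e^{(k)}}\le AU/\sqrt b .
\end{equation}
Together with Eq.~\eqref{eq:hlip}, this bounds the first array. For the second, let $X_k=v_t^{(k)}$ and let $Y_k$ be the mean Jacobians at $u_t^\circ$, which are $\cF_t$-measurable. Apply $\E_t$ to the $k$-th summand of Eq.~\eqref{eq:tel}. Integrating out level $k$ replaces $X_k-Y_k$ by $\nabla f^{(k)}(u_t^{(k-1)})-Y_k$, whose norm is at most $L_k\|\theta_t^{(k-1)}\|$. By Cauchy--Schwarz and Eq.~\eqref{eq:moment}, the result has norm at most $(D_{k-1}\E_t\|\theta_t^{(k-1)}\|^2)^{1/2}$. Now apply Eq.~\eqref{eq:theta} again.
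\end{proof}

The network appears only in the next lemma.

\begin{lemma}\label{lem:track}
Let $x$ and $y$ be generated by Eq.~\eqref{eq:track} from any square-integrable array $m$ with $\E\|m_{n,0}\|^2\le G^2$. If Eq.~\eqref{eq:two} holds, then
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\bar x_t)\|^2\le\frac{2(F(x_0)-F_*)}{\alpha\eta T}+2(\nu_1+\rho\nu)^2,\qquad\text{where }\nu=\nu_2+\frac G{\sqrt T}.
\]
\end{lemma}
\begin{proof}
Put $\gamma=1-\lambda$, $r=\nT{\bar m}$ and $V=(\nT{\Delta m}+G/\sqrt T)/\gamma^2$. Averaging Eq.~\eqref{eq:track} gives $\bar y_t=\bar m_t$ and $\bar x_{t+1}=\bar x_t-\alpha\eta\bar m_t$. Let $W_0=W-\frac1N\mathbf1\mathbf1^\top$. The deviations satisfy $\hat y_0=\hat m_0$, $\hat x_0=0$, and
\[
\hat y_t=W_0\hat y_{t-1}+\Delta\hat m_t,\qquad
\hat x_t=\big((1-\eta)I+\eta W_0\big)\hat x_{t-1}-\alpha\eta\,\hat y_{t-1}\qquad(t\ge1).
\]
Lemma~\ref{lem:filter}, first with $c=\gamma$ and then with $c=\eta\gamma$, gives $\nT{\hat y}\le\gamma V$ and $\nT{\hat x}\le\alpha V$. Since $\Delta x_{t+1}=\eta(W-I)\hat x_t-\alpha\eta(\hat y_t+\bar m_t)$ and $\|W-I\|\le2-\gamma$, we get
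\[
\nT{\Delta x}\le\alpha\eta(r+2V).
\]
Insert this in the second inequality of Eq.~\eqref{eq:two}. As $\sqrt2D\alpha\eta/\gamma^2\le\sqrt2/12<1/8$, we obtain $\frac34V\le\frac r8+\nu/\gamma^2$. The first inequality of Eq.~\eqref{eq:two} and $\nT{\bar h^\circ-\nabla F(\bar x)}\le L_F\nT{\hat x}$ now yield
\begin{align*}
\nT{\bar m-\nabla F(\bar x)}&\le\alpha\Lambda(r+2V)+\alpha L_FV+\nu_1\\
&=\alpha\Lambda r+\frac{\alpha}{\alpha_0}\cdot\frac34V+\nu_1\ \le\ \frac r2+\nu_1+\rho\nu ,
\end{align*}
because $\alpha\le\alpha_0$ and $\alpha\Lambda\le3/8$. On the other hand, $L_F$-smoothness and $\alpha\eta L_F\le1/2$ give
\[
F(\bar x_{t+1})\le F(\bar x_t)-\frac{\alpha\eta}2\Big(\|\nabla F(\bar x_t)\|^2+\frac12\|\bar m_t\|^2-\|\bar m_t-\nabla F(\bar x_t)\|^2\Big).
\]
Take expectations and sum over $t<T$. The claim follows from $(r/2+\nu_1+\rho\nu)^2-r^2/2\le2(\nu_1+\rho\nu)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
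We verify Eq.~\eqref{eq:two}. For any array $z$, Eq.~\eqref{eq:mom} gives $m_0-z_0=g_0-z_0$ and
\[
m_t-z_t=(1-a)(m_{t-1}-z_{t-1})-(1-a)\Delta z_t+a(g_t-z_t)\qquad(t\ge1).
\]

First take $z=h^\circ$. Use Lemma~\ref{lem:filter} with $p_0=0$, $q_0=g_0-h_0^\circ$ and, for $t\ge1$,
\[
p_t=a(\E_tg_t-h_t^\circ)-(1-a)\Delta h_t^\circ,\qquad q_t=a(g_t-\E_tg_t).
\]
Let $R=AU/\sqrt b$. Lemma~\ref{lem:prod} gives $\nT p\le aR+L_F\nT{\Delta x}$. Since $\E\|g_t-\E_tg_t\|^2\le\E\|g_t-h_t^\circ\|^2$, it also gives $\nT q\le a(\sigma+R)+2G/\sqrt T$. Hence
\[
\nT{m-h^\circ}\le\frac{L_F}a\nT{\Delta x}+2R+\sigma\sqrt a+\frac{2G}{\sqrt{aT}} .
\]
As $L_F/a+2A/\sqrt b\le\Lambda/\eta$, the first inequality of Eq.~\eqref{eq:two} holds with $\nu_1=2A\delta\tau_b/\sqrt b+\sigma\sqrt a+2G/\sqrt{aT}$.

Next take $z=h$. Lemma~\ref{lem:filter} with $q=0$ and Lemma~\ref{lem:prod}(i) give $a\nT{m-h}\le(1-a)\nT{\Delta h}+\sigma\tau_a$. From $\Delta m_t=a(g_t-h_t)+a\Delta h_t-a(m_{t-1}-h_{t-1})$ for $t\ge1$, we conclude that
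\[
\nT{\Delta m}\le\nT{\Delta h}+2\sigma\tau_a\le DU+2\sigma\tau_a .
\]
So the second inequality holds with $\nu_2=\sqrt2D\delta\tau_b+2\sigma\tau_a$. For this value $\nu^2=O(\Gamma)$, and Lemma~\ref{lem:track} gives the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm2}}

\begin{proof}
Eq.~\eqref{eq:vr} is the recursion of Lemma~\ref{lem:storm} with $z=m$, $w=u$, $\phi=g$, $c=a$ and sample $\zeta_t$. We check the hypotheses. By Assumption~\ref{as:vr}(a), $\zeta_t$ is independent of $(\cF_t,u_t)$. The map $g(w;\zeta)$ has mean $h(w)$, and its variance is at most $\sigma^2$ by Lemma~\ref{lem:prod}(i). At $t=0$, condition on $u_0$. The vector $(X_k-Y_k)Y_{k+1}\cdots Y_K$ in the proof of Lemma~\ref{lem:prod}(i) is then an average of $S$ independent centered vectors. Thus $g_0-h_0$ is centered and $\E\|g_0-h_0\|^2\le\sigma^2/S$.

Now use Eq.~\eqref{eq:tel} with sampled Jacobians in both products. By Assumption~\ref{as:vr}(b) and the independence of the levels, the $L^2$ norm of $g(w;\zeta)-g(\tilde w;\zeta)$ is at most the right side of Eq.~\eqref{eq:hlip}. Hence $\nT\ell\le DU$ by Lemma~\ref{lem:levels}, and Lemma~\ref{lem:storm} gives
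\[
\max\big\{\sqrt{aN}\,\nT{\bar m-\bar h},\ \nT{\Delta m}\big\}\le\sqrt2DU+2\sigma\tau_a .
\]
Lemma~\ref{lem:prod}(iii) gives $\nT{\bar h-\bar h^\circ}\le AU/\sqrt b$, and $\sqrt2D/\sqrt{aN}+A/\sqrt b=\Lambda/\eta$. So Eq.~\eqref{eq:two} holds with $\nu_1=\Lambda\delta\tau_b/\eta+2\sigma\tau_a/\sqrt{aN}$ and $\nu_2=\sqrt2D\delta\tau_b+2\sigma\tau_a$. Lemma~\ref{lem:track} gives the theorem.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor1} and~\ref{cor2}}

In Corollary~\ref{cor1} take $\eta=\kappa\epsilon^2$, and note that $\rho\le1/\epsilon$ and $\Gamma=O(\eta^2+1/T)$. In Corollary~\ref{cor2} take $\eta=\kappa\epsilon$, and note that $\rho\le1/\sqrt\epsilon$ and $\Gamma=O(\eta^4+1/T)$. In both cases $\alpha\eta\le\kappa\alpha_0(1-\lambda)^2$. For a small constant $\kappa$, Eq.~\eqref{eq:cond} holds and the terms without $T$ sum to at most $\epsilon^2/2$. The other terms sum to at most $\epsilon^2/2$ once $T$ is a large constant multiple of the stated order. \qed

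\subsection{Proof of Proposition~\ref{prop:compare}}

\textbf{Hyperparameters.} Among other conditions, both theorems of \citet{gao2024} require $\eta,a,b\le1$, $\alpha\eta L_F\le1/2$ and $\alpha\le(1-\lambda)^2/\sqrt{\tilde\alpha_1}$. It suffices to show that
\[
\tilde\alpha_1\ge144D^2\qquad\text{and}\qquad(2\Lambda+L_F)^2\le\tfrac9{16}\tilde\alpha_1 .
\]
In both theorems, $\tilde\alpha_1$ is defined through weights $\tilde\omega_k\ge4A_k/\beta$. By Cauchy--Schwarz,
\[
\Sigma_D:=K\sum_{k=0}^{K-1}D_kP_k^2\ge D^2,\qquad \Sigma_\omega:=K\sum_{k=1}^{K-1}\tilde\omega_kP_k^2\ge\frac{4A^2}\beta .
\]
Collecting terms in the two definitions of $\tilde\alpha_1$ gives, respectively,
\[
\tilde\alpha_1\ge292L_F^2+\frac{72L_F^2}{\mu^2}+144\Sigma_D+36\Sigma_\omega,\qquad
\tilde\alpha_1\ge4L_F^2+\Big(\frac{144}{\mu N}+216\Big)\Sigma_D+4\Sigma_\omega .
\]
Each is at least $144D^2$. By Cauchy--Schwarz again, $(2\Lambda+L_F)^2/\tilde\alpha_1$ is at most $\frac1{292}+\frac4{72}+\frac{16}{144}$ in the first case and $\frac14+\frac8{144}+\frac4{16}=\frac59$ in the second. Both numbers are below $\frac9{16}$.

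\textbf{Error terms.} The leading terms are identical. Each other term of \citet{gao2024} is written as $O(K\,\cdot)$. The final displays of the two proofs there show what this notation hides: the weights $\tilde\omega_k$, and functions of $K,C_k,L_k,\sigma_k,\delta_k$. Like our constants, these can grow exponentially in $K$. We compare the bounds up to such functions, keeping track of $\beta,\mu,\eta,S,T$.

The first bound there contains the terms
\[
\beta^2\eta,\quad \frac1{\eta T},\quad \mu\eta,\quad \frac1{\mu\eta T},\quad \beta^2\eta^2,\quad \mu^2\eta .
\]
The coefficients of the first two include $\sum_k\tilde\omega_k\delta_k^2\ge\frac4\beta\sum_kA_k\delta_k^2$, so they cover our terms $\beta\eta$ and $1/(\beta\eta T)$. The next two are also terms of ours. Finally, $\rho^2\Gamma=O(\beta^2\eta^2+\mu^2\eta+1/(\eta T))$.

The second bound there contains the terms
\[
\beta^2\eta^2,\quad\frac1{\eta^2ST},\quad\frac{\beta^2\eta^2}\mu,\quad\frac1{\mu\eta^2ST},\quad\mu\eta^2,\quad\beta^2\eta^3,\quad\mu^2\eta^3,\quad\frac1{\eta T}.
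\]
Again the coefficients of the first two include $\sum_k\tilde\omega_k\delta_k^2$. Since $\Lambda^2=O(A^2/\beta+D^2/\mu)$, the first five cover all our terms except $\rho^2\Gamma$. The last three cover $\rho^2\Gamma$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

Take $N=d=1$, $K=2$ and $\mu=\beta=1$, and fix any admissible $\alpha$. Then $a=b=\eta^2$ and $x_{t+1}=x_t-\alpha\eta m_t$. For small $\eta$, the bound in question says that
\begin{equation}\label{eq:claim}
\frac1T\sum_{t=0}^{T-1}\E|F'(x_t)|^2=O\Big(\frac1{\eta T}+\frac1{\eta^2ST}+\eta^2\Big).
\end{equation}

\textbf{Shared samples.} Let $f^{(1)}(x;\xi)$ equal $1$ or $\sin x$, each with probability $1/2$. Let $f^{(2)}(u)$ be deterministic, equal to $u^2/2$ for $|u|\le1$ and to $|u|-1/2$ otherwise. Assumptions~\ref{as:graph}--\ref{as:var} and \ref{as:vr}(b) hold, and $F(x)=(1+\sin x)^2/8$.

Take $x_0=0$, $S=1$ and $\zeta=\xi$. For both outcomes of $\xi$ we have $\nabla f^{(1)}(0;\xi)f^{(1)}(0;\xi)=0$, so $m_0=0$. Suppose that $m_0=\dots=m_{t-1}=0$. Then $x_0=\dots=x_t=0$ and $u_t^{(1)}=(1-a)u_{t-1}^{(1)}+af^{(1)}(0;\xi_t)\in[0,1]$. Therefore
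\[
m_t=\nabla f^{(1)}(0;\xi_t)\big(u_t^{(1)}-(1-a)u_{t-1}^{(1)}\big)=a\,\nabla f^{(1)}(0;\xi_t)f^{(1)}(0;\xi_t)=0 .
\]
The iterate never moves, and the left side of Eq.~\eqref{eq:claim} equals $1/16$. The right side tends to $0$ as $\eta\to0$ with $T=\lceil\eta^{-3}\rceil$.

\textbf{Smoothness without the squares.} Let $f^{(1)}(x;\zeta)=|x-\zeta|$ with $\zeta$ uniform on $[-1,1]$, and let $f^{(2)}(u)=u$. At each $x$ the sampled derivative $\operatorname{sgn}(x-\zeta)$ exists almost surely, and $F'(x)$ is the projection of $x$ onto $[-1,1]$. Assumptions~\ref{as:graph}--\ref{as:var} hold, and $\E|\operatorname{sgn}(x-\zeta)-\operatorname{sgn}(x'-\zeta)|\le|x-x'|$.

Draw the samples as in Assumption~\ref{as:vr}(a). Take $x_0=1$, $S=\lceil1/\eta\rceil$ and $T=\lfloor1/(4\eta^2)\rfloor$, so that $m_0=1$. Call step $t\ge1$ \emph{quiet} if $\zeta_t$ does not lie between $x_t$ and $x_{t-1}$. At a quiet step, $m_t=(1-a)m_{t-1}\pm a$. While all steps are quiet and $t\le T$, we therefore have $m_t\in[1-2at,1]\subseteq[1/2,1]$. The next step then moves left by at least $\alpha\eta/2$, and it is quiet with probability at least $1-\alpha\eta/2$.

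After $t_0=\lceil4/(\alpha\eta)\rceil$ quiet steps we have $x_{t_0}\le-1$. From then until time $T$, every step is almost surely quiet and $F'(x_t)=-1$. So the left side of Eq.~\eqref{eq:claim} is at least $(1-\alpha\eta/2)^{t_0}(1-t_0/T)$, which tends to $e^{-2}$ as $\eta\to0$. The right side is $O(\eta)$.

The kink of $|x-\zeta|$ is not essential. Replacing it by a quadratic on a short interval preserves the constants in the assumptions. As the interval shrinks, $F'$ converges uniformly and the first $T$ iterates are unchanged with probability tending to one. \qed

\end{document}
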